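# Semantic Symmetry Detection for Answer Set Programs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In answer set programming, symmetries are usually found by a reduction to graph automorphism, which yields the permutations of atoms that preserve the set of rules. This work concerns the larger group of all permutations that preserve the set of answer sets. For every fixed $k$, we compute generators of this group in deterministic polynomial time for disjunctive programs whose incidence graph has treewidth at most $k$. The degree of the polynomial depends on $k$. The main tool is a submodular connectivity function that depends on the answer sets alone.

We add two further results. First, for an arbitrary program given as a union of modules of treewidth at most $k$, we compute in quasipolynomial time the group of all permutations that permute the modules up to strong equivalence. With single rules as modules, this group contains every syntactic symmetry. Second, for certain normal programs of treewidth at most seven, every graph whose automorphisms restrict one-to-one to the answer-set-preserving permutations has exponentially many vertices.

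# 1 Introduction

Answer set programming (ASP; Gelfond and Lifschitz, 1991) represents the solutions of a search problem by the answer sets of a logic program. Many such problems are symmetric, and a solver that knows their symmetries can skip equivalent parts of the search space. Following work on Boolean satisfiability (Crawford et al., 1996), Drescher (2010, Theorem 4.1) proved that the *syntactic* symmetries of a program, i.e., the permutations of atoms that preserve its rules, correspond one-to-one to the automorphisms of a coloured graph. Reductions of this kind underlie the systems SBASS (Drescher et al., 2011) and BreakID (Devriendt and Bogaerts, 2016). The resulting graph problem is solvable in quasipolynomial time (Babai, 2016; Hajiaghayi and JafariRaviz, 2026), and in polynomial time for bounded treewidth (Bodlaender, 1990).

However, symmetry breaking only needs a permutation to map answer sets to answer sets. We call such a permutation a *semantic* symmetry. A single redundant rule can hide it from syntactic detection. Devriendt and Bogaerts define symmetry semantically but detect only the syntactic kind, and Anders (2022) studies the same gap for satisfiability. In general, semantic detection is NP-hard. We show that it is tractable for programs of bounded treewidth.

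The usual dynamic programming does not give this result, because a semantic symmetry need not respect the incidence graph. It may send neighbouring atoms to distant ones.

**Isomorphism of Boolean Functions**

Deciding whether two Boolean formulas agree up to renaming of variables was studied by Borchert et al. (1998) and by Agrawal and Thierauf (2000). Thierauf (1998) showed that the problem for read-once branching programs is not NP-complete unless the polynomial hierarchy collapses. Efficient algorithms exist for read-once formulas (Rao and Sarma, 2011), and for Schaefer's tractable constraint languages the problem reduces to graph isomorphism (Böhler et al., 2004). To our knowledge, no polynomial-time algorithm has been published for programs or circuits of bounded treewidth.

**Decompositions of Bounded Width**

The closest algorithmic work is the isomorphism test for graphs of bounded rank-width by Grohe and Schweitzer (2015); see also Grohe and Neuen (2019). We follow its plan of an invariant decomposition followed by dynamic programming. A graph comes with an invariant connectivity function, its cut-rank. We have to find such a function for an exponentially large family of sets that is given only implicitly. Our Theorem 4.6 extends the polynomial bound of Grohe and Schweitzer from edge sets of graphs to all set families of bounded width. Other borrowed ideas are credited where they are used.

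**Contribution of this Paper**

Throughout, $k$ is a fixed bound on the treewidth of the incidence graph. Our results are as follows:

1. We compute all semantic symmetries of a disjunctive program of treewidth at most $k$ in deterministic polynomial time, in terms of generators (Corollary 4.7).

2. For any program given as a union of modules of treewidth at most $k$, we compute in quasipolynomial time the symmetries that permute the modules up to strong equivalence (Theorem 4.8). With single rules as modules, this covers every program and every symmetry in Drescher's theorem.

3. We prove that a one-to-one graph encoding of the semantic symmetries can require exponential size, already for treewidth seven (Theorem 4.9).

These are complexity results. The exponents grow very quickly with $k$, and we report no experiments.

**Organisation of this Paper**

Section 2 gives the logical background, and Section 3 defines the symmetries we consider. Section 4 contains the detection algorithm and the lower bound. Section 5 comments on symmetry breaking, and Section 6 concludes.

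# 2 Logical Background

## 2.1 Answer Set Programming

**Definition 2.1.** *A* program *$P$ over a finite alphabet $A$ is a finite set of rules*
$$a_1;\dots;a_i \leftarrow b_1,\dots,b_j,\ {\sim}c_1,\dots,{\sim}c_l$$
*with atoms from $A$. It is* normal *if every head has at most one atom.*

For $L,M\subseteq A$, write $mod(L,M)$ if every rule whose positive body lies in $L$ and whose negative body avoids $M$ has a head atom in $L$. A set $M$ is an *answer set* if $mod(M,M)$ holds and $mod(L,M)$ fails for all $L\subsetneq M$.

A pair $(L,M)$ with $L\subseteq M$, $mod(M,M)$ and $mod(L,M)$ is an *SE-model*. Two programs are *strongly equivalent* if they have the same SE-models. This holds exactly if either can replace the other within any program without changing the answer sets (Lifschitz et al., 2001; Turner, 2003).

The *incidence graph* of $P$ joins each rule to the atoms that occur in it. Its treewidth is the *treewidth of $P$*. If edges are labelled by the kind of occurrence, the definitions above are formulas of monadic second-order logic (MSO) over this graph (cf. Gottlob et al., 2010).

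## 2.2 Set Families and Tree Automata

**Definition 2.2.** *An* automaton of width $w\ge2$ *over $A$ consists of a rooted binary tree with leaf set $A$, at most $w$ states for each node, a table for each inner node that determines its state from those of its two children, and a set of accepting states at the root. On input $M\subseteq A$, leaf $a$ has state 1 if $a\in M$ and state 0 otherwise.*

An automaton accepts a family $\mathcal S\subseteq 2^A$. We use Courcelle's theorem in the following form.

**Theorem 2.1** (Courcelle, 1990; Arnborg et al., 1991). *Fix $k$ and an MSO formula $\varphi(M)$. There are a constant $w$ and a polynomial-time algorithm that, given a structure of treewidth at most $k$ and a nonempty set $B$ of its elements, constructs an automaton of width $w$ over $B$ that accepts $\{M\subseteq B\mid\varphi(M)\}$.*

The standard construction gives a labelled tree with a leaf for each element, together with a fixed deterministic tree automaton. To obtain our format, hard-wire the labels and the zero bits outside $B$, prune the subtrees without leaves in $B$, and compose the tables along unary paths.

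Fix a family $\mathcal S\subseteq2^A$. For $\alpha,\beta\subseteq S\subseteq A$, write $\alpha\equiv_S\beta$ if
$$\alpha\cup\gamma\in\mathcal S\iff\beta\cup\gamma\in\mathcal S\qquad\text{for all }\gamma\subseteq A\setminus S .$$
Let $Q(S)$ be the set of equivalence classes, called the *classes of $S$*. For disjoint $S$ and $T$, union induces a well-defined surjection $\oplus:Q(S)\times Q(T)\to Q(S\cup T)$. If $A_t$ is the set of leaves below a node $t$ of an automaton of width $w$ for $\mathcal S$, then $|Q(A_t)|\le w$.

**Lemma 2.2.** *Fix $w$, $r$ and $q$. Given an automaton of width $w$ for $\mathcal S$, the following can be done in polynomial time.*

1. *Given relations $R\subseteq\{0,1\}^r$ and $R_a\subseteq\{0,1\}^r$ for $a\in A$, count the tuples $(M_1,\dots,M_r)$ of subsets of $A$ with $([M_i\in\mathcal S])_{i}\in R$ and $([a\in M_i])_{i}\in R_a$ for all $a$, and find one if there is any.*
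2. *Decide whether $\alpha\equiv_S\beta$ and, if $|Q(S)|\le q$, find representatives of all classes of $S$.*

*Proof.* For (1), run $r$ copies of the automaton together. At each node, record for each of the at most $w^r$ state tuples how many admissible inputs produce it, and keep one such input.

For (2), inequivalence means that some $\gamma$ makes exactly one of $\alpha\cup\gamma$ and $\beta\cup\gamma$ a member of $\mathcal S$. This is an instance of (1). Given representatives $\alpha_1,\dots,\alpha_j$ with $j\le q$, a further one exists iff there are $\alpha,\gamma_1,\dots,\gamma_j$ such that, for each $i$, exactly one of $\alpha\cup\gamma_i$ and $\alpha_i\cup\gamma_i$ is in $\mathcal S$. This is an instance of (1) with $r=2j$. □

# 3 Group Theoretic Background

We write $a^\pi$ for the image of $a$ under a map $\pi$, extend this notation to sets, rules and programs, and compose from left to right. Groups are represented by generators. A generating set is *irredundant* if no member is a product of the others.

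**Theorem 3.1** (Furst et al., 1980; Babai, 2016). *Let a permutation group on $N$ points be given by generators. Membership is decidable in polynomial time. Generators of the setwise stabiliser of a given set of points can be computed in time polynomial in the input plus $\exp((\log N)^{O(1)})$.*

**Symmetry in Answer Set Programming**

**Definition 3.1.** *A permutation $\pi$ of $A$ is a* syntactic symmetry *of $P$ if $P^\pi=P$. It is a* semantic symmetry *if it maps the family of answer sets onto itself. For a set $B\subseteq A$ of visible atoms, a* semantic symmetry on $B$ *is a permutation of $B$ that preserves $\{M\cap B\mid M\text{ is an answer set of }P\}$.*

Every syntactic symmetry is semantic. The result we improve reads as follows.

**Theorem 3.2** (Drescher, 2010). *For a program with $n$ atoms and $m$ rules, there is a 3-coloured directed graph with $m+2n$ vertices, among them the atoms, whose automorphisms restrict one-to-one to the syntactic symmetries.*

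**Example 3.1.** *For $\ell\ge2$, consider the rules $a_1\leftarrow{\sim}b$, $\ b\leftarrow{\sim}a_1$, and $a_{i+1}\leftarrow a_i$ for $1\le i<\ell$. The treewidth is two, and the only syntactic symmetry is the identity. The answer sets are $\{b\}$ and $\{a_1,\dots,a_\ell\}$, so there are $\ell!$ semantic symmetries.*

Some restriction on the programs is needed. Add the rules $a\leftarrow$ and $b\leftarrow b$ to a normal program, where $a$ and $b$ are new. Then $(a\ b)$ is a semantic symmetry iff the program has no answer set, which is coNP-complete to decide (Marek and Truszczyński, 1991).

**Definition 3.2.** *Let $A$ and $A'$ be coloured alphabets. An* isomorphism *from $\mathcal S\subseteq2^A$ to $\mathcal S'\subseteq2^{A'}$ is a colour-preserving bijection $\theta:A\to A'$ with $\mathcal S^\theta=\mathcal S'$.*

# 4 Symmetry Detection

An isomorphism need not preserve the tree of an automaton. We therefore replace the tree by polynomially many sets of atoms that are defined from $\mathcal S$ alone, and compare these sets in order of size. In Sections 4.1–4.3, $\mathcal S$ is a nonempty family given by an automaton of fixed width $w$.

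## 4.1 A Connectivity Function

Take a variable $x_a$ for each atom $a$. Write $x^M=\prod_{a\in M}x_a$, $\partial_a=\partial/\partial x_a$ and $\partial_T=\prod_{a\in T}\partial_a$. Define
$$F=\sum_{M\in\mathcal S}x^M,\qquad H_{ab}=F\,\partial_a\partial_bF-\partial_aF\,\partial_bF .$$

**Definition 4.1.** *The* connectivity *$\kappa(S)$ of $S\subseteq A$ is the rank, over the field of rational functions, of the submatrix $H[S,A\setminus S]$.*

Shpilka and Volkovich (2010) use the vanishing of the polynomials $H_{ab}$ to find factors on disjoint sets of variables. That is the case $\kappa(S)=0$.

An isomorphism only renames variables, so it preserves $\kappa$ and the vanishing of minors of $H$. Since $H$ is symmetric, $\kappa(S)=\kappa(A\setminus S)\le|S|$. The cut-rank function of a matrix is submodular (see Oum and Seymour, 2006), that is,
$$\kappa(S\cap T)+\kappa(S\cup T)\le\kappa(S)+\kappa(T).\tag{4.1}$$
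Replacing $T$ by its complement gives
$$\kappa(S\setminus T)+\kappa(T\setminus S)\le\kappa(S)+\kappa(T).\tag{4.2}$$

The key fact is that connectivity and the number of classes bound each other.

**Theorem 4.1.** *For every $S\subseteq A$,*
$$\kappa(S)\le|Q(S)|+1\qquad\text{and}\qquad|Q(S)|\le2^{2^{2^{\kappa(S)}}}.$$

*Proof.* Write $x$ for the variables of $S$ and $y$ for the others, and expand $F=\sum_{\alpha\subseteq S}x^\alpha f_\alpha(y)$. Then $\alpha\equiv_S\beta$ iff $f_\alpha=f_\beta$. So $F$ is a sum of $|Q(S)|$ products of a polynomial in $x$ and a polynomial in $y$. Hence the matrix $(\partial_a\partial_bF)_{a\in S,b\notin S}$ has rank at most $|Q(S)|$. The matrix $(\partial_aF\,\partial_bF)$ has rank at most one, and the first inequality follows.

For the second, let $\rho=\kappa(S)$, and let $I\subseteq S$ index a basis of the rows of $H[S,A\setminus S]$. Put $u_T=\partial_TF/F$ for $T\subseteq S$, and $u_a=u_{\{a\}}$. Let $E$ be the field generated over $\mathbb Q(x)$ by the $u_T$ with $T\subseteq I$, and let $\bar E$ be its algebraic closure within $\mathbb Q(x,y)$. The transcendence degree of $\bar E$ over $\mathbb Q(x)$ is at most $2^\rho$.

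*Step 1: $u_T\in\bar E$ for all $T\subseteq S$.* Since $\partial_bu_a=H_{ab}/F^2$, the matrix $H[S,A\setminus S]/F^2$ is the Jacobian of $(u_a)_{a\in S}$ with respect to $y$. In characteristic zero, rational functions are algebraically independent iff their gradients are linearly independent. Applied over $\mathbb Q(x)$, this shows that $u_a\in\bar E$ for all $a\in S$.

A derivation that maps $x$ and the other generators of $E$ into $\bar E$ maps all of $\bar E$ into $\bar E$. For elements of $E$ this follows from the quotient rule, and for the others by differentiating their minimal polynomials.

For $i\in I$ and $T\subseteq I$, we have $\partial_iu_T=\partial_i\partial_TF/F-u_iu_T$. The first term is $u_{T\cup\{i\}}$ if $i\notin T$. It is zero otherwise, because $F$ is multilinear. So $\bar E$ is closed under $\partial_i$ for all $i\in I$.

For $a\in S\setminus I$ and $T\subseteq I$, the product rule gives
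$$\partial_au_T=\frac{\partial_T(u_aF)}{F}-u_au_T=\sum_{\emptyset\ne U\subseteq T}(\partial_Uu_a)\,u_{T\setminus U}\ \in\ \bar E .$$
So $\bar E$ is closed under $\partial_a$ for every $a\in S$. Step 1 follows by induction from $u_{T\cup\{a\}}=\partial_au_T+u_au_T$, where $a\notin T$.

*Step 2: counting the $f_\alpha$.* By multilinearity,
$$f_\alpha=\sum_{\alpha\subseteq T\subseteq S}(-1)^{|T\setminus\alpha|}\,x^{T\setminus\alpha}\,\partial_TF ,$$
so $f_\alpha/F\in\bar E$. Choose a basis $h_1,\dots,h_r$ of the rational span of the $f_\alpha$ whose lexicographically leading monomials are distinct. Let $v_1,\dots,v_r\in\{0,1\}^{A\setminus S}$ be the exponent vectors of these monomials. Every quotient $h_i/h_1$ lies in $\bar E$.

Leading exponents add under multiplication, and rational functions in $y$ with distinct leading exponents are linearly independent over $\mathbb Q(x)$. Therefore, if some of the vectors $v_i-v_1$ are linearly independent, the corresponding quotients $h_i/h_1$ are algebraically independent over $\mathbb Q(x)$. It follows that the $v_i$ span an affine space of dimension at most $2^\rho$.

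An affine space of dimension $d$ projects injectively onto some $d$ coordinates, so it contains at most $2^d$ zero-one vectors. Hence $r\le2^{2^\rho}$. The coefficient vectors of the $f_\alpha$ are zero-one vectors in a space of dimension $r$, so the same bound gives $|Q(S)|\le2^r$. □

**Lemma 4.2.** *For fixed $j$, one can decide in polynomial time whether a given $j\times j$ minor of $H$ vanishes.*

*Proof.* The minor is a signed sum of boundedly many products $\prod_{i\le2j}\partial_{T_i}F$. Consider the inner product of the coefficient vectors of two such products, with index sets $T_i$ and $T'_i$. It is the number of tuples of sets $M_i\supseteq T_i$ and $M_i'\supseteq T_i'$ from $\mathcal S$ such that each atom lies in as many of the $M_i\setminus T_i$ as of the $M'_i\setminus T'_i$. Lemma 2.2 computes this number. So we can compute the sum of the squared coefficients of the minor. □

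## 4.2 Blocks and Divisions

Put $K=3w+4$. By Lemma 4.2, we can test whether $\kappa(S)\le K$ in polynomial time. The next lemma is the splitting argument of Oum and Seymour (2006).

**Lemma 4.3.** *If $\kappa(C)\le K$ and $|C|\ge2$, then $C$ is the disjoint union of two nonempty sets of connectivity at most $K$.*

*Proof.* If $\kappa(C)<K$, split off one atom and use (4.2). Otherwise, choose $I\subseteq C$ and $J\subseteq A\setminus C$ of size $K$ such that $H[I,J]$ is nonsingular. Descend from the root of the automaton, always into a child with the larger share of $J$, until a node $t$ with $|A_t\cap J|\le2K/3$ is reached. Then both $A_t$ and its complement contain at least $K/3>w+1$ elements of $J$.

Let $Z$ be either of these two sets. Theorem 4.1 gives $\kappa(Z)\le w+1$, whereas
$$\kappa(C\cup Z)\ge\operatorname{rank}H[I,J\setminus Z]=|J\setminus Z|>w+1 .$$
By (4.1), $\kappa(C\cap Z)<\kappa(C)$. In particular, neither $C\cap A_t$ nor $C\setminus A_t$ equals $C$, so both are nonempty. □

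There may be exponentially many sets of connectivity at most $K$. We describe them by polynomially many *frames*. Descriptions of this kind are due to Bojańczyk et al. (2025) and Oum and Sokołowski (2026). We prove the version that we need.

A *pivot* is a pair of disjoint sets $I,J\subseteq A$ with $|I|=|J|=\rho\le K$ and $\det H[I,J]\ne0$, where the empty determinant is 1. Its *digraph* has vertex set $A\setminus(I\cup J)$, and an arc $a\to b$ whenever $a\ne b$ and $\det H[I\cup\{a\},J\cup\{b\}]\neq0$. The arcs are thus the nonzero off-diagonal entries of the Schur complement $H^*$ of $H[I,J]$. For $I\subseteq Z\subseteq A\setminus J$, we have
$$\kappa(Z)=\rho+\operatorname{rank}H^*[Z\setminus I,\ A\setminus(Z\cup J)].\tag{4.3}$$
Call such a set $Z$ *closed* if no arc leaves it. By (4.3), this is equivalent to $\kappa(Z)=\rho$.

**Definition 4.2.** *A* frame *consists of a pivot $(I,J)$ and a set $R$ of at most $2K+1$ vertices of its digraph. Its* core *$X$ consists of $I$, $R$, and all vertices reachable from $R$. Its* petals *are the strongly connected components $Y$ outside $X$ such that $X\cup Y$ is closed and $\kappa(Y)\le K$.*

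If $U$ is any union of petals of a frame, then $X$ and $X\cup U$ are closed. With (4.2), this gives
$$\kappa(X\cup U)\le K\qquad\text{and}\qquad\kappa(U)\le2K.\tag{4.4}$$

**Lemma 4.4.** *Every nonempty set $Z$ with $\kappa(Z)\le K$ is the union of the core and some petals of a frame whose core is nonempty.*

*Proof.* Let $\rho=\kappa(Z)$, and choose a pivot of size $\rho$ with $I\subseteq Z\subseteq A\setminus J$. Then $Z$ is closed, so $Z\setminus I$ is a union of strongly connected components. Let $Y_1,\dots,Y_p$ be those of them that are entered by no arc from the rest of $Z\setminus I$, and let $N$ be the remainder of $Z\setminus I$. Removing any union $U$ of the $Y_i$ from $Z$ leaves a closed set. By (4.2), $\kappa(U)\le2\rho$.

Every vertex of $N$ is reachable from some $Y_i$. Number the components so that $Y_1,\dots,Y_s$ is a minimal subfamily from which all of $N$ is reachable. For each $i\le s$, some vertex of $N$ is reachable from $Y_i$ and from no other member of the subfamily. On a path to this vertex, let $a_i\to b_i$ be the arc that leaves $Y_i$. Then $b_i\in N$, and there is no arc $a_j\to b_i$ for $j\ne i$.

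So $H^*$ is diagonal and nonsingular on the rows $a_i$ and the columns $b_i$. For $U=Y_1\cup\dots\cup Y_s$, (4.3) and (4.1) give
$$\rho+s\le\kappa(I\cup U)\le\rho+2\rho ,$$
and therefore $s\le2K$.

Applying (4.2) to $Z\setminus Y_i$ and $Z\setminus Y_j$ gives $\kappa(Y_i)+\kappa(Y_j)\le2\rho$ for $i\ne j$. Hence at most one $Y_i$ has connectivity above $K$. Form $R$ by taking a vertex from this component, if it exists, and from each of $Y_1,\dots,Y_s$. If this leaves $R$ empty although $p\ge1$, add a vertex of $Y_1$.

The core consists of $I$, $N$ and the selected components, so it is nonempty. Every remaining $Y_i$ is a petal. □

The *blocks* of $\mathcal S$ are the set $A$, all nonempty cores, and all petals. Each block has connectivity at most $K$.

Consider a block $C$ and an ordered pair of frames with disjoint nonempty cores $X_1,X_2\subseteq C$. Put $C^\circ=C\setminus(X_1\cup X_2)$. Call $W\subseteq C^\circ$ *feasible* if $W$ is a union of petals of the first frame and $C^\circ\setminus W$ is a union of petals of the second. The petals of one frame are disjoint, so a union of feasible sets is feasible.

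**Definition 4.3.** *Suppose that a feasible set exists, and let $W$ be the largest one. The partition of $C$ into $X_1$, $X_2$, the petals of the first frame inside $W$, and the petals of the second frame inside $C^\circ\setminus W$ is a* division *of $C$.*

Blocks and divisions have the following properties.

- **(D1)** *Every block with at least two atoms has a division. The parts of any division are smaller blocks.* For existence, split the block by Lemma 4.3 and apply Lemma 4.4 to both halves.

- **(D2)** *Every union of parts of a division has connectivity at most $4K$.* This follows from (4.4) and (4.1).

- **(D3)** *Isomorphisms map blocks to blocks and divisions to divisions.* The definitions refer only to the vanishing of minors of $H$.

- **(D4)** *All blocks and divisions can be listed in polynomial time.* There are $|A|^{O(K)}$ frames, and Lemma 4.2 yields their cores and petals. To find the largest feasible set, start from $W=C^\circ$ and repeat two steps. First, delete each atom that is not in a petal of the first frame contained in $W$. Second, for each atom of $C^\circ\setminus W$, delete its petal in the second frame from $W$, and fail if it has no such petal inside $C^\circ$. Throughout, $W$ contains every feasible set, and it is feasible once nothing changes.

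## 4.3 Interchangeable Parts

A division can have many parts, so we cannot try all ways of matching two divisions. The next lemma limits the number of essentially different parts. It is a variant of the result of Szegedy (1993) on functions that have bounded communication complexity under every partition of the input.

**Lemma 4.5.** *For every $q$ there is a number $c(q)$ with the following property. Let $A$ be partitioned so that every union of parts has at most $q$ classes. Let $Y_1,\dots,Y_p$ be some of the parts, and let $\phi_i:\Sigma\to Q(Y_i)$ be bijections from a common set $\Sigma$. Write $i\approx j$ if $i=j$ or*
$$\phi_i(s)\oplus\phi_j(t)=\phi_i(t)\oplus\phi_j(s)\qquad\text{for all }s,t\in\Sigma .$$
*Then $\approx$ is an equivalence relation of index at most $c(q)$.*

*Proof.* View the parts as positions of a word, and the classes of a part as the letters available at that position. Order the positions and the letters linearly, and identify the letters at $Y_i$ with $\Sigma$ through $\phi_i$. Membership in $\mathcal S$ is then a function $f$ of words. We have $i\approx j$ iff $f$ is invariant under transposing positions $i$ and $j$, so $\approx$ is an equivalence relation.

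Call two words on a set $W$ of positions *interchangeable* if $f$ does not distinguish them in any context. For each $W$, this relation has index at most $q$. Let $N$ be a set of pairwise inequivalent positions among $1,\dots,p$. We bound $|N|$.

*Step 1: a few words are close to all witnesses.* For each pair $e\subseteq N$, let $\gamma_e$ be the lexicographically least word on the positions outside $e$ in whose context a transposition at $e$ can change $f$. Its restriction to any set $W$ disjoint from $e$ is least among the words interchangeable with it, since otherwise we could make $\gamma_e$ smaller. Extend $\gamma_e$ to $e$ arbitrarily.

Given $q+1$ pairs, let $W$ be the complement of their union. Two of the corresponding words agree on $W$, so they differ in at most $d=2q+2$ positions. Hence a maximal set $\Delta$ of words $\gamma_e$ with pairwise Hamming distance above $d$ has at most $q$ members. Every $\gamma_e$ is within distance $d$ of a member of $\Delta$.

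*Step 2: a homogeneous set.* Write $\delta[i\mapsto s]$ for the word $\delta$ with the letter $s$ put at position $i$, and let $b=q^{q^2}$. By the pigeonhole principle, every $W\subseteq N$ of size $b+1$ contains positions $i<j$ such that $\delta[i\mapsto s]$ and $\delta[j\mapsto s]$ are interchangeable on $W$, for all $\delta\in\Delta$ and $s\in\Sigma$. Colour $W$ by the ranks within $W$ of one such pair.

Suppose that $|N|$ exceeds a suitable bound $c(q)$. Ramsey's theorem then gives $N_0\subseteq N$ of size $4b+3d+3$ all of whose $(b+1)$-subsets have the same colour $(u,v)$.

*Step 3: a transposition in three moves.* Choose $i<h$ in $N_0$ with $b+d$ elements before $i$, with $2b+d+1$ elements between them, and with $b+d$ elements after $h$. Let $\delta\in\Delta$ be within distance $d$ of $\gamma_{\{i,h\}}$. Let $\gamma$ agree with $\delta$ at $i$ and $h$, and with $\gamma_{\{i,h\}}$ elsewhere.

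Delete from $N_0$ the at most $d$ positions where $\gamma$ and $\delta$ differ. The remaining set $N_1$ contains a position $j$ between $i$ and $h$ such that each of the four gaps determined by $i,j,h$ has at least $b$ elements of $N_1$.

Let $(l,l',l'')$ be any ordering of $i,j,h$. There is a set $W\subseteq N_1\setminus\{l''\}$ of size $b+1$ in which $l$ and $l'$ occupy the ranks $u$ and $v$, in some order. Since $\gamma$ and $\delta$ agree on $W$,
$$f(\gamma[l\mapsto s,\ l''\mapsto t])=f(\gamma[l'\mapsto s,\ l''\mapsto t])\qquad\text{for all }s,t\in\Sigma .$$
Three applications give
$$f(\gamma[i\mapsto s,h\mapsto t])=f(\gamma[j\mapsto s,h\mapsto t])=f(\gamma[j\mapsto s,i\mapsto t])=f(\gamma[h\mapsto s,i\mapsto t]).$$
This contradicts the choice of $\gamma_{\{i,h\}}$. □

## 4.4 The Detection Algorithm

**Theorem 4.6.** *For every fixed $w$, there is a deterministic polynomial-time algorithm that, given automata of width $w$ for families $\mathcal S$ and $\mathcal S'$ over coloured alphabets $A$ and $A'$, finds an isomorphism or reports that there is none.*

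*Proof.* We may assume that $A$ and $A'$ are disjoint and have the same size $n$. Empty families are recognised by Lemma 2.2 and are trivial to handle, so let both be nonempty. Put $q=2^{2^{2^{4K}}}$. Every set handled below is a block or a union of parts of a division. By (D2) and Theorem 4.1, it has at most $q$ classes, and Lemma 2.2 lets us compute with them.

*Faithful maps.* Let each of $S$ and $T$ be a subset of $A$ or of $A'$. Call a bijection $\pi:S\to T$ *faithful* if it preserves colours and
$$\alpha\equiv_S\beta\iff\alpha^\pi\equiv_T\beta^\pi .$$
Its *trace* is the induced bijection $Q(S)\to Q(T)$. There are at most $q!$ traces for given $S$ and $T$. Inverses and compositions of faithful maps are faithful, and so are restrictions of isomorphisms.

Let $\pi_1,\pi_2$ be faithful maps with disjoint domains $S_1,S_2\subseteq A$ and disjoint images in $A'$. Their union is faithful iff the relation
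$$\{(s_1\oplus s_2,\ s_1^{\pi_1}\oplus s_2^{\pi_2})\mid s_1\in Q(S_1),\ s_2\in Q(S_2)\}\tag{4.5}$$
is a bijection, and this bijection is then its trace. So both facts can be computed from the two traces.

*Tables.* For all blocks $C,C'$ of equal size, from either alphabet, we compute a set $T(C,C')$ of faithful maps $C\to C'$ with distinct traces. We maintain two properties.

- **(T1)** The traces in the tables include the identities and are closed under inversion and composition.
- **(T2)** For every isomorphism $\theta$ from $\mathcal S$ to $\mathcal S'$ and every block $C\subseteq A$, the trace of $\theta|_C$ occurs in $T(C,C^\theta)$.

These tables solve the problem. The family $\mathcal S$ is one class of $A$, and $\mathcal S'$ is one class of $A'$. A map in $T(A,A')$ whose trace sends $\mathcal S$ to $\mathcal S'$ is an isomorphism. By (T2), the table contains such a map whenever an isomorphism exists.

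We proceed by increasing block size. For singletons, test the unique bijection. For a larger size, run the matching procedure below on every division of every block $C\subseteq A$ and every division of every block $C'\subseteq A'$ of that size, and collect the maps it returns. Then add identities, inverses and compositions until no new trace appears. This establishes (T1) in polynomial time.

*Matching two divisions.* Call two parts of the given divisions *similar* if the table between them is nonempty. Parts are smaller blocks, so by (T1) similarity is an equivalence relation. Call its equivalence classes *types*, and order them.

For each type, choose a reference part $Y$. For every part $Y'$ of $C'$ of this type, choose $\lambda_{Y'}\in T(Y,Y')$. Apply Lemma 4.5 to the traces of these maps, using the partition of $A'$ into the parts of $C'$ and, if it is nonempty, the set $A'\setminus C'$. The hypothesis holds by (D2), Theorem 4.1 and the symmetry of $\kappa$. The relation $\approx$, which we can compute, splits the parts of $C'$ of this type into at most $c(q)$ *bundles*. Order each bundle.

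Call $S'\subseteq C'$ *admissible* if, for some type, it is the union of all parts of $C'$ of earlier types and an initial segment of each bundle of that type. There are at most $2n(n+1)^{c(q)}$ admissible sets.

List the parts of $C$ as $Y_1,\dots,Y_p$ in order of type, and put $C_i=Y_1\cup\dots\cup Y_i$. For admissible $S'$, we compute a set $L(i,S')$ of faithful maps $C_i\to S'$, keeping one map per trace. For $i=0$, the only entry is the empty map in $L(0,\emptyset)$. For $i\ge1$, take all faithful unions $\pi\cup\mu$ with
$$\pi\in L(i-1,S'\setminus Y'),\qquad\mu\in T(Y_i,Y'),$$
where $Y'\subseteq S'$ is a part and $S'\setminus Y'$ is admissible. Return $L(p,C')$. By (D4), all calls together take polynomial time.

*Proof of (T2).* Let $\theta$ be an isomorphism, let $C\subseteq A$ be a block with at least two atoms, and put $C'=C^\theta$. By (D1) and (D3), the procedure is run on a division of $C$ and its image under $\theta$.

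For distinct parts $Y',Y''$ in one bundle, let $\sigma$ exchange them by $\lambda_{Y'}^{-1}\lambda_{Y''}$ and its inverse, and fix all other atoms. By the definition of $\approx$, the permutation $\sigma$ is an automorphism of $\mathcal S'$. Since it fixes every atom outside $C'$, it fixes every class of $C'$.

These exchanges realise all permutations of each bundle. Composing $\theta$ with them, we obtain an isomorphism $\theta'$ that has the same trace on $C$, and under which $Y_1,Y_2,\dots$ reach the parts of each bundle in increasing order.

By (T2) for smaller blocks, applied to $\theta'$, the trace of $\theta'|_{Y_i}$ occurs in $T(Y_i,Y_i^{\theta'})$. In particular, $\theta'$ preserves types, so every set $C_i^{\theta'}$ is admissible. Induction on $i$ with (4.5) shows that the trace of $\theta'|_{C_i}$ occurs in $L(i,C_i^{\theta'})$. For $i=p$, this is the trace of $\theta|_C$. □

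**Corollary 4.7.** *For every fixed $k$, an irredundant generating set for the semantic symmetries of a program of treewidth at most $k$ can be computed in deterministic polynomial time. The same holds for the semantic symmetries on any given set of visible atoms.*

*Proof.* Let $B=\{a_1,\dots,a_n\}$ be the visible atoms. The family of restrictions of answer sets to $B$ is MSO-definable once $B$ is marked in the structure, so Theorem 2.1 yields an automaton of bounded width for it.

For all $i<j$, apply Theorem 4.6 to two copies of this automaton. Colour them so that an isomorphism must fix $a_1,\dots,a_{i-1}$ and send $a_i$ to $a_j$. Together with the identity, the maps found are coset representatives along the chain of pointwise stabilisers, so they generate the group. Finally, remove redundant generators one at a time by Theorem 3.1. □

## 4.5 Programs of Unbounded Treewidth

Let $P=P_1\cup\dots\cup P_t$, where all *modules* $P_j$ are regarded as programs over the alphabet $A$.

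**Definition 4.4.** *A permutation $\pi$ of $A$ is a* modular symmetry *if there is a permutation $\tau$ of $\{1,\dots,t\}$ such that $P_j^\pi$ is strongly equivalent to $P_{\tau(j)}$ for all $j$.*

In this case $P^\pi$ is strongly equivalent to $P$, so $\pi$ is a semantic symmetry. A single rule has treewidth at most one, and with single rules as modules, every syntactic symmetry is modular. Larger modules allow us to match subprograms that have the same meaning but are written differently.

**Theorem 4.8.** *Fix $k$. Given $t$ modules of treewidth at most $k$ over $n$ atoms, generators of the group of modular symmetries can be computed deterministically in time polynomial in the input plus $\exp((\log nt)^{O(1)})$.*

*Proof.* Give the alphabet $(A\times\{0\})\cup(A\times\{1\})\cup\{z\}$ one colour for each of its three parts. Let $\mathcal S_j$ consist of the sets $(L\times\{0\})\cup(M\times\{1\})$ for the SE-models $(L,M)$ of $P_j$, and the sets $\{z,(a,0),(a,1)\}$ for $a\in A$.

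The latter sets force an isomorphism to act in the same way on both copies of $A$. So the isomorphisms from $\mathcal S_i$ to $\mathcal S_j$ correspond to the permutations $\pi$ for which $P_i^\pi$ and $P_j$ are strongly equivalent.

Attach the two copies of each atom to it as pendant vertices of the incidence graph, and add $z$ as an isolated vertex. The treewidth stays bounded, and $\mathcal S_j$ is MSO-definable. Theorems 2.1 and 4.6 therefore yield an isomorphism between any two isomorphic $\mathcal S_j$. As in Corollary 4.7, they also yield generators of each automorphism group.

On $\Omega=A\times\{1,\dots,t\}$, let $G$ be the group of all permutations $(a,j)\mapsto(a^{\pi_j},\tau(j))$ for which $P_j^{\pi_j}$ is strongly equivalent to $P_{\tau(j)}$ for all $j$. It is generated by the automorphisms of the individual copies and one exchange for each isomorphic pair, so we have generators for it.

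An element of $G$ has $\pi_1=\dots=\pi_t$ iff it stabilises the set of all pairs $((a,i),(a,j))$ in $\Omega^2$. Compute this stabiliser by Theorem 3.1, and map each generator to its $\pi_1$. □

The last step combines cosets, as in the work of Wiebking (2020).

## 4.6 Limits of Graph Encodings

It is natural to ask whether a better graph in Theorem 3.2 could have given Corollary 4.7. We show that no graph of subexponential size can. The bound is in the spirit of the one for alternating groups by Liebeck (1983). The program hides its auxiliary atoms by deriving all of them, a device also used by Lifschitz and Razborov (2006).

**Theorem 4.9.** *For every $\ell\ge4$, there is a normal program with $4\ell+2$ atoms, size $O(\ell)$ and treewidth at most 7 that has the following property. If a coloured directed graph has the atoms among its vertices, and restriction to the atoms is a bijection from its automorphisms onto the semantic symmetries, then it has at least $\frac12\binom{\ell}{\lceil\ell/3\rceil}$ vertices.*

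*Proof.* Let $Z=\{e_0,o_0,\dots,e_\ell,o_\ell\}$. For $1\le i\le\ell$ and $z\in Z\setminus\{e_\ell\}$, take the rules
$$\begin{array}{lll}
a_i\leftarrow{\sim}b_i\qquad&e_i\leftarrow e_{i-1},b_i\qquad&o_i\leftarrow o_{i-1},b_i\\
b_i\leftarrow{\sim}a_i&e_i\leftarrow o_{i-1},a_i&o_i\leftarrow e_{i-1},a_i\\
e_0\leftarrow&z\leftarrow e_\ell&\leftarrow{\sim}e_\ell .
\end{array}$$
A path of bags $\{e_\ell,e_{i-1},o_{i-1},e_i,o_i,a_i,b_i\}$, with one bag attached for each rule, shows that the treewidth is at most 7. The answer sets consist of $Z$ and one atom from each pair $\{a_i,b_i\}$, where the number of atoms $a_i$ is even.

So the semantic symmetries include all permutations of the indices of the pairs. They also include the group $G$ that swaps an even number of pairs, which we identify with the vectors of even weight in $\mathbb F_2^\ell$. The single swap $(a_1\ b_1)$ is not a semantic symmetry.

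Suppose that a graph as in the statement has a smaller vertex set $V$. The semantic symmetries act on it by automorphisms. Let $G_v$ be the stabiliser of $v\in V$ in $G$. Its orthogonal complement $G_v^\perp\subseteq\mathbb F_2^\ell$ contains the all-one vector $\mathbf 1$. It has twice as many elements as the $G$-orbit of $v$, and it is the same for all vertices of that orbit.

Hence $\bigcup_vG_v^\perp$ has at most $2|V|<\binom{\ell}{\lceil\ell/3\rceil}$ elements. This set is closed under permuting coordinates, so it contains no vector whose weight is in $[\ell/3,2\ell/3]$.

Let $L_v$ consist of the vectors in $G_v^\perp$ of weight below $\ell/3$. A sum of two such vectors has weight below $2\ell/3$. It follows that $L_v$ is a subspace, that $G_v^\perp=L_v+\{0,\mathbf 1\}$, and that $\mathbf 1\notin L_u+L_v$ for all $u,v\in V$. Thus, for all $u$ and $v$, some $g\in G$ satisfies $\langle g,y\rangle=y_1$ for all $y\in L_u+L_v$.

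Define $v^\sigma=v^g$, where $g\in G$ is any vector with $\langle g,y\rangle=y_1$ on $L_v$. This is well defined, because two choices of $g$ differ by an element of $G_v$. On any two vertices, $\sigma$ agrees with an automorphism, so it is an automorphism.

For $v\in\{a_i,b_i\}$, the space $L_v$ is spanned by the $i$-th unit vector, so $\sigma$ moves $v$ iff $i=1$. Also, $\sigma$ fixes $Z$ pointwise. Therefore $\sigma$ restricts to $(a_1\ b_1)$, a contradiction. □

# 5 Symmetry Breaking

The generators found above can be passed to the lex-leader method of Crawford et al. (1996). For each generator $\pi$, it adds a linear-size constraint which requires $M\le_{\mathrm{lex}}M^\pi$. Its soundness uses only that $\pi$ preserves answer sets: the orbit of an answer set consists of answer sets, and the least of them satisfies all the constraints. As with syntactic generators, the resulting symmetry breaking is partial in general.

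# 6 Conclusions

We have extended symmetry detection from the rules of a program to its answer sets. For bounded treewidth, the whole group of semantic symmetries can be computed in deterministic polynomial time, although a one-to-one graph encoding of it may be exponentially large. For programs composed of modules of bounded treewidth, symmetries up to strong equivalence of modules can be computed in quasipolynomial time.

**Future Work**

We do not know whether semantic detection is fixed-parameter tractable in the treewidth. It would also be useful to lower the triply exponential bound in Theorem 4.1, and to turn Theorem 4.6 into a canonical labelling algorithm.
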